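# Optimal Estimation in Boundary Discontinuity Designs: One Distance per Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based methods for boundary discontinuity designs replace the bivariate score by its distance to the boundary point at which the effect is evaluated. Cattaneo, Titiunik and Yu proved that such methods cannot beat the rate $n^{-1/4}$ over rectifiable boundaries, and conjectured that geometric information would reduce their bias. We show that the loss comes from measuring every distance from the same point. First, if each unit reports one distance, to its own randomly drawn boundary point, then a $q$-smooth treatment effect can be estimated at the location-based minimax rate $n^{-q/(2q+2)}$, and valid confidence intervals are available. Neither the boundary nor the score density needs any smoothness, and the boundary may be fractal. Second, with a common reference point, one corner makes the minimax rate exactly $(n\log n)^{-1/4}$ for every $q>1$, even when the boundary and the density are known. Third, one distance per unit, to a point drawn independently of the unit, recovers the whole effect curve on a rectifiable boundary at the rate $(\log n/n)^{q/(2q+3)}$. This rate is optimal for the L-shaped boundary.

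*Keywords*: regression discontinuity, distance-based methods, minimax convergence rate, Brownian motion.

## 1 Introduction

A boundary discontinuity (BD) design assigns treatment according to the side of a known boundary $\mathcal B\subset\mathbb R^2$ on which a unit's score $X_i$ falls. Leading examples are geographic designs [10] and eligibility rules with two cutoffs [12, 14]. Under continuity conditions as in [8], the design identifies the boundary average treatment effect curve
$$\tau(x)=\mathbb E[Y_i(1)-Y_i(0)\mid X_i=x],\qquad x\in\mathcal B .$$
Two families of estimators are in use.

- *Location-based methods* run a local polynomial regression on $X_i$ [4, 15]. With $q$-smooth regression functions they attain the optimal rate $n^{-q/(2q+2)}$.
- *Distance-based methods* run a univariate regression on the signed distance $D_i(x)$ from $X_i$ to $x$. They are attractive when locations are confidential.

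Cattaneo, Titiunik and Yu [3] developed the theory of the second family. They showed that a kink in $\mathcal B$ gives local polynomials of any order a bias proportional to the bandwidth. They also proved a minimax lower bound of order $n^{-1/4}$ over rectifiable boundaries. That bound compares two supports, one of which changes with $n$, and the estimator is not told which one is in force. In a BD design the boundary is fixed and known, and [3] closes with the conjecture that procedures using its geometry could have smaller bias.

This leaves open whether a researcher who sees one distance per unit can do as well as one who sees the locations. The restriction to one distance matters, because distances to three non-collinear points reveal the location.

### 1.1 Contributions

Our main result gives a positive answer, in terms of rates, for every boundary with probability mass on both sides. Unit $i$ reports $D_i(b_i)$, where $b_i\in\mathcal B$ is a random *reference point*. The data then place each unit only on part of a circle. Nevertheless, Theorems 1–4 give an explicit estimator with the location-based rate, together with valid confidence intervals.

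Theorem 5 shows that knowledge of the geometry is no substitute. On each fixed piecewise smooth boundary with a corner, the best estimator based on $D_i(x)$ improves on $n^{-1/4}$ by exactly $(\log n)^{-1/4}$. The bias can be reduced by at most a logarithmic factor unless the variance is inflated. For the estimators considered in [3] and the target $\tau(x)$, the conjectured improvement is therefore at most logarithmic.

| Information on the score of unit $i$ | Loss | Boundary | Minimax rate |
|---|---|---|---|
| $D_i(x)$ at each evaluation point $x$ | worst point, or uniform | known, piecewise smooth, with a corner | $(n\log n)^{-1/4}$ |
| $D_i(b_i)$, with $b_i$ drawn near $x$ | worst point | arbitrary | $n^{-q/(2q+2)}$ |
| $D_i(b_i)$ and the nearest point of a boundary grid | uniform | arbitrary | $(\log n/n)^{q/(2q+2)}$ |
| $D_i(b_i)$, with one independent draw serving all $x$ | uniform | rectifiable (lower bound: L-shaped) | $(\log n/n)^{q/(2q+3)}$ |

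Several ingredients are borrowed. Replacing unobserved terms in the normal equations by unbiased proxies is a device from errors-in-variables regression, used for local polynomials by Delaigle, Fan and Carroll [6]. Our proxies come from the classical first-passage decomposition of the heat kernel [13]. Whether radial functions centered on a curve span all functions is studied in integral geometry and thermoacoustic tomography, often through heat and wave equations [1, 11]. Here we need a local and quantitative version, with constants that do not depend on the curve. The exponent $q/(2q+3)$ is familiar from statistical inversion of the Radon transform [9].

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, the area of a set, and the order of a multi-index. The closed unit disc is $\mathbb D$, and $g_s(r)=(2\pi s)^{-1}e^{-r^2/(2s)}$ is the planar heat kernel. The relation $a\lesssim b$ means $a\le Cb$, and the positive constants $c,C$ may change between lines. The standard normal distribution function is $\Phi$.

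### 1.3 Organization

Section 2 states the assumptions. Sections 3 and 4 construct the proxies, and Section 5 uses them for estimation and inference. Section 6 presents the minimax results. Sections 7–9 give extensions, recommendations and conclusions. Proofs are in the Appendix.

## 2 Setup and Assumptions

The plane is partitioned into a known open control region $\mathcal A_0$ and a closed treatment region $\mathcal A_1$, with common boundary $\mathcal B$. The observed outcome is $Y_i=Y_i(t)$ when $X_i\in\mathcal A_t$, and
$$D_i(b)=\big(\mathbb 1(X_i\in\mathcal A_1)-\mathbb 1(X_i\in\mathcal A_0)\big)\,|X_i-b|,\qquad b\in\mathcal B .$$
The evaluation points form a compact set $\mathcal S\subseteq\mathcal B$. Fix $q>1$ and $L\ge8$, and let $p=\lceil q\rceil-1$.

**Assumption 1** (Data Generating Process). *For $t\in\{0,1\}$:*

1. *The vectors $(Y_i(0),Y_i(1),X_i)$, $i\le n$, are i.i.d., and $X_i$ has a density $f\le L$.*
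2. *The function $\mu_t(y)=\mathbb E[Y_i(t)\mid X_i=y]$ extends to $\mathbb R^2$. Its derivatives of orders $0,\dots,p$ are bounded by $L$, and those of order $p$ are $(q-p)$-Hölder with constant $L$.*
3. *$\mathbb V[Y_i(t)\mid X_i]\ge1/L$ and $\mathbb E[Y_i(t)^4\mid X_i]\le L$.*

**Assumption 2** (Local Mass). *For $t\in\{0,1\}$, $x\in\mathcal S$ and $0<r\le1/L$,*
$$\mathbb P[X_i\in\mathcal A_t,\ |X_i-x|\le r]\ge r^2/L .$$

Assumption 2 is the usual requirement that both groups be represented near each evaluation point. It is the only geometric condition in Theorems 1–4. The boundary need not be connected or rectifiable, and $f$ is unknown and may be discontinuous.

## 3 Identification and Interpretation

Fix $x\in\mathcal S$ and a bandwidth $h\le1/L$. The following draws are independent across units and independent of the sample. Draw $Z_i$ uniformly from $\mathbb D$, and start a standard planar Brownian motion $W_i$ at $Z_i$. Let
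$$T_i=\min\big\{2,\ \inf\{s\ge0:x+hW_i(s)\in\mathcal B\}\big\}.$$
The reference point is $b_i=x+hW_i(T_i)$ if $T_i<2$, and $b_i=x$ otherwise. The researcher knows $(Z_i,T_i,b_i)$ and observes $(Y_i,D_i(b_i))$.

Fix a side $t$, and let $E=\{z\in\mathbb D:x+hz\notin\mathcal A_t\}$ be the rescaled *opposite* region. For bounded measurable $\rho:\mathbb D\times[1,2]\to\mathbb R$, define the proxy
$$\Psi_i[\rho]=\pi\,\mathbb 1(X_i\in\mathcal A_t,\ Z_i\in E)\int_1^2\mathbb 1(s>T_i)\,\rho(Z_i,s)\,e^{|Z_i|^2/(2s)}\,g_{s-T_i}\Big(\frac{|D_i(b_i)|}{h}\Big)\,ds .$$
It is observable, because the sign of $D_i(b_i)$ reveals the side. Define also
$$\mathcal L\rho(u,s)=\int_E\rho(z,s)\,e^{z^\top u/s}\,dz,\qquad \mathcal W\rho(u)=\int_1^2g_s(|u|)\,\mathcal L\rho(u,s)\,ds .$$

**Theorem 1** (Representation). *Suppose Assumption 1 holds. For almost every $u$ with $x+hu\in\mathcal A_t$,*
$$\mathbb E\big[\Psi_i[\rho]\ \big|\ X_i=x+hu\big]=\mathcal W\rho(u).$$
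*Moreover, $\mathbb E|\Psi_i[\rho]|^k\le CLh^2\|\rho\|_\infty^k$ for $1\le k\le4$, where $C$ is an absolute constant.*

Heat released on one side must cross $\mathcal B$ to reach the other. On $\mathcal A_t$, a Gaussian kernel centered in the opposite region is therefore a mixture of Gaussian kernels centered on $\mathcal B$. The mixing weights are probabilities, so their total mass is at most one however irregular $\mathcal B$ is. The resulting weight $\mathcal W\rho$ is not radial, and it carries the directional information that a common reference point loses.

## 4 Approximation Bias

We now choose $\rho$ so that the weights $\mathcal W\rho$ imitate those of a bivariate local polynomial regression. For a function $F(u,s)$ that is entire in $u$, let $\Pi_mF(\cdot,s)$ be the polynomial of degree at most $m$ that solves the linear system
$$\int_E\Pi_mF(z,s)\,(z/s)^\nu\,dz=\partial_u^\nu F(0,s),\qquad|\nu|\le m. \tag{1}$$
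Assumptions 1 and 2 give $|E|\ge L^{-2}$, so the solution exists and is unique. The system involves only the known assignment rule.

Let $m_0\ge1$ be a fixed integer, and let $m_1=\lceil\log(1/h)/\sqrt{\log\log(1/h)}\rceil$. For multi-indices with $|\alpha|,|\beta|\le p$, set
$$\rho_{\alpha0}=\Pi_{m_0}(u^\alpha),\qquad\rho_{\alpha\beta}=\Pi_{m_1}\big(u^\beta\,\mathcal L\rho_{\alpha0}\big)\quad(\beta\ne0).$$
Write $K(u)=\int_1^2g_s(|u|)\,ds$.

**Theorem 2** (Approximation Bias). *Suppose Assumptions 1 and 2 hold. Then, for all $u\in\mathbb R^2$:*

1. *$\|\rho_{\alpha0}\|_\infty\le C^{m_0}$ and $|\mathcal W\rho_{\alpha0}(u)-u^\alpha K(u)|\le(C/\sqrt{m_0})^{m_0}e^{-|u|^2/8}$, where $C$ depends only on $(q,L)$.*
2. *For $\beta\neq0$ and $h\to0$, $\|\rho_{\alpha\beta}\|_\infty\le h^{-o(1)}$ and $|\mathcal W\rho_{\alpha\beta}(u)-u^\beta\,\mathcal W\rho_{\alpha0}(u)|\lesssim h^qe^{-|u|^2/8}$. These bounds depend only on $(q,L,m_0)$.*

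The two degrees play different roles. The functions $\mathcal W\rho_{\alpha0}$ act as instruments. They need only fixed accuracy, so their proxies, which multiply the outcome, have weights of bounded size. The products of instruments and regressors must be reproduced almost exactly, which requires weights of size $h^{-o(1)}$. Those proxies multiply Taylor coefficients of order at most $h$, so their size does not affect the rate.

Nothing here uses smoothness of $f$. With a common reference point, some smoothness of $f$ is needed even on a straight boundary, and the proof of [3, Theorem 3] uses it. For example, let $\mathcal A_1$ be the upper half-plane, $\mu_1(y)=y_1$, and $f(y)\propto1+\frac12\operatorname{sgn}(y_1)|y_1|^{1/2}$ on $[-1,1]^2$. Then $\mathbb E[Y_i\mid D_i(0)=r]$ is a positive multiple of $r^{3/2}$ for $0<r<1$.

## 5 Estimation and Inference

Let $x_1,\dots,x_N$ be a maximal $h$-separated subset of $\mathcal S$. Each unit is allocated to one grid point $x_{J_i}$, and its reference point is drawn as in Section 3 with $x=x_{J_i}$. The index $J_i$ is observed. We consider two allocations.

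- *Blind allocation.* $J_i$ is uniform on $\{1,\dots,N\}$ and independent of everything else. Put $\varpi=1/N$ and $\mathcal C_j=\mathbb R^2$.
- *Nearest-point allocation.* $x_{J_i}$ is the grid point closest to $X_i$. Put $\varpi=1$, and let $\mathcal C_j$ be the Voronoi cell of $x_j$.

In both cases, $J_i=j$ has probability $\varpi\mathbb 1(X_i\in\mathcal C_j)$ given the sample. The allocations coincide when $\mathcal S$ is a single point. Let $n_h=n\varpi h^2$. For each side $t$ and grid point $x_j$, define a matrix and a vector by
$$\widehat\Gamma_{\alpha\beta}=\frac1{n_h}\sum_{i:J_i=j}\Psi_i[\rho_{\alpha\beta}],\qquad\widehat G_\alpha=\frac1{n_h}\sum_{i:J_i=j}\Psi_i[\rho_{\alpha0}]\,Y_i .$$
Set $\widehat\vartheta=\widehat\Gamma^{-1}\widehat G$, with $\widehat\vartheta=0$ if $\widehat\Gamma$ is singular. If $x_j$ is the grid point closest to $x\in\mathcal S$, let $\widehat\mu_t(x)$ be $\sum_\beta\widehat\vartheta_\beta((x-x_j)/h)^\beta$ truncated to $[-2L,2L]$. The estimator is
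$$\widehat\tau(x)=\widehat\mu_1(x)-\widehat\mu_0(x).$$
From now on, $m_0$ is a sufficiently large constant depending only on $(q,L)$.

### 5.1 Convergence Rates

**Theorem 3** (Convergence Rates). *Suppose Assumptions 1 and 2 hold, $h\to0$, and $n_h\ge Nh^{-\kappa}$ for some $\kappa>0$. Then, for large $n$,*
$$\mathbb E\Big[\sup_{x\in\mathcal S}|\widehat\tau(x)-\tau(x)|\Big]\le C\Big(h^q+\sqrt{\frac{\log(2N)}{n_h}}\Big).$$
*The constant depends only on $(q,L,\kappa)$, and the bound is uniform over boundaries, sets $\mathcal S$ and distributions. In particular, the risk is of order at most:*

1. *$n^{-q/(2q+2)}$, if $\mathcal S$ is a single point and $h=n^{-1/(2q+2)}$;*
2. *$(\log n/n)^{q/(2q+2)}$, under nearest-point allocation with $h=(\log n/n)^{1/(2q+2)}$;*
3. *$(\log n/n)^{q/(2q+2+\mathsf d)}$, under blind allocation with $h=(\log n/n)^{1/(2q+2+\mathsf d)}$, if $N\lesssim h^{-\mathsf d}$. One may take $\mathsf d=1$ when $\mathcal S$ is a rectifiable curve.*

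The first rate cannot be improved even when the locations are observed. The same holds for the second rate when $\mathcal S$ contains a curve. Both facts follow from the standard argument [16, 17], because a bump of width $h$ and height $h^q$ has Kullback–Leibler divergence $O(nh^{2q+2})$.

### 5.2 Uncertainty Quantification

Take $\mathcal S=\{x\}$, and restore the subscript $t$ for the side. Let $e_0$ select the intercept. Define
$$\widehat\xi_{t,i}=\Big(\Psi_i[\rho_{\alpha0}]Y_i-\sum_\beta\Psi_i[\rho_{\alpha\beta}]\widehat\vartheta_{t,\beta}\Big)_{|\alpha|\le p},\qquad\widehat V=\frac1{n_h^2}\sum_{t=0}^1\sum_{i=1}^n\big(e_0^\top\widehat\Gamma_t^{-1}\widehat\xi_{t,i}\big)^2 .$$

**Theorem 4** (Statistical Inference). *If $nh^{2+\kappa}\ge1$ for some $\kappa>0$ and $nh^{2q+2}\to0$, then*
$$\sup_{z\in\mathbb R}\Big|\mathbb P\Big[\frac{\widehat\tau(x)-\tau(x)}{\widehat V^{1/2}}\le z\Big]-\Phi(z)\Big|\to0,$$
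*uniformly over all boundaries, points $x$ and distributions satisfying Assumptions 1 and 2.*

The usual Wald interval is therefore uniformly valid at corners, near corners and on fractal boundaries.

## 6 Minimax Convergence Rates

### 6.1 A Common Reference Point

Let $\mathcal T$ be the class of estimators for which $\widetilde\tau(x)$ is a function of $((Y_i,D_i(x)):i\le n)$. This is the class in [3, Theorem 6], except that the function may now depend on $x$, on the boundary and on $f$. Let $\mathcal P_f$ be the set of distributions satisfying Assumption 1 with a given density $f$.

**Assumption 3** (Corner). *On a neighborhood of $\mathcal S$, the density $f$ is positive and $C^\infty$, and $\mathcal B$ is a simple curve separating the two regions. This curve consists of finitely many regular arcs that are $C^\infty$ up to their endpoints. Consecutive arcs meet at corners, whose angles differ from $0$, $\pi$ and $2\pi$. The set $\mathcal S$ contains a subarc ending at a corner.*

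**Theorem 5** (Minimax Rate: Known Corner). *Fix a boundary and a density $f\le L$ satisfying Assumptions 2 and 3. For every $q>1$, the following hold.*

1. *The minimax risks satisfy*
$$(n\log n)^{-1/4}\lesssim\inf_{\widetilde\tau\in\mathcal T}\sup_{\mathbb P\in\mathcal P_f}\sup_{x\in\mathcal S}\mathbb E|\widetilde\tau(x)-\tau(x)|\le\inf_{\widetilde\tau\in\mathcal T}\sup_{\mathbb P\in\mathcal P_f}\mathbb E\sup_{x\in\mathcal S}|\widetilde\tau(x)-\tau(x)|\lesssim(n\log n)^{-1/4}.$$
2. *There is $c>0$ with the following property for every $n$. If $\widetilde\tau\in\mathcal T$ has absolute bias at most $\mathfrak b\in(0,c]$ for all $x\in\mathcal S$ and $\mathbb P\in\mathcal P_f$, then*
$$\sup_{\mathbb P\in\mathcal P_f}\sup_{x\in\mathcal S}\mathbb V[\widetilde\tau(x)]\ge\frac c{n\,\mathfrak b^2\log(1/\mathfrak b)} .$$

By part 2, an estimator in $\mathcal T$ with the usual variance $O(1/(nh^2))$ has worst-case bias at least of order $h/\sqrt{\log(1/h)}$. Both lower bounds use binary outcomes and $C^\infty$ regression functions.

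The L-shaped boundary shows the mechanism. Let $\mathcal A_1=[0,\infty)^2$, let $f$ be constant near the origin, and take $x=(\delta,0)$. The linear function $y_2-y_1+\delta-2\delta/\pi$ equals $-2\delta/\pi$ at $x$. Its mean over treated units at distance $r>\delta$ from $x$ is only $O(\delta^2/r)$. The information about it is thus of order $n\delta^4\log(1/\delta)$. The hardest points lie at distance $(n\log n)^{-1/4}$ from the corner, and Theorem 3 holds uniformly over these points as well.

### 6.2 Independent Reference Points

**Theorem 6** (Minimax Rate: Whole Curve). *Let $\mathcal A_1=[0,\infty)^2$, let $f$ be uniform on $[-1,1]^2$, and let $\mathcal S=\mathcal B\cap[0,1/2]^2$. Let $b_1,\dots,b_n\in\mathcal B$ be any reference points independent of the sample. For large $n$, every estimator based on $((Y_i,b_i,D_i(b_i)):i\le n)$ and on auxiliary randomization satisfies*
$$\sup_{\mathbb P\in\mathcal P_f}\mathbb E\sup_{x\in\mathcal S}|\widetilde\tau(x)-\tau(x)|\ge c\,(\log n/n)^{q/(2q+3)},$$
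*where $c>0$ depends only on $(q,L)$.*

Blind allocation attains this rate. For $q>3/2$ it is faster than the rate in Theorem 5, although the curve estimators in $\mathcal T$ use a different distance for every $x$.

## 7 Extensions

### 7.1 Aggregated Data

Suppose a data holder draws one reference point for every pair $(i,j)$ and releases only the sums $\widehat\Gamma$ and $\widehat G$, taken over all units. The proof of Theorem 3 uses independence across $i$ but not across $j$, so it applies with $\varpi=1$ and $\mathcal C_j=\mathbb R^2$. These sums of univariate functions of distances therefore yield the uniform rate $(\log n/n)^{q/(2q+2)}$, with no information on nearest grid points.

### 7.2 Three or More Scores

The logarithmic gain in Theorem 5 is special to the plane. With more scores, a known corner leaves exactly the rate for Lipschitz functions. The definitions of $\mathcal T$ and $\mathcal P_f$ carry over to $\mathbb R^d$.

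**Theorem 7** (Multi-Score Designs). *Let $d\ge3$, $\mathcal A_1=[0,\infty)^d$ and $\mathcal S=\mathcal B\cap[0,1/2]^d$, and let $f$ be uniform on $[-1,1]^d$. For every $q>1$,*
$$\inf_{\widetilde\tau\in\mathcal T}\sup_{\mathbb P\in\mathcal P_f}\sup_{x\in\mathcal S}\mathbb E|\widetilde\tau(x)-\tau(x)|\asymp n^{-1/(d+2)} .$$

## 8 Recommendations for Practice

Locations should be used when they are available. When only one distance per unit can be released, its reference point should be randomized. The weights in (1) and the blind reference points can be computed from the assignment rule before any data are seen. When a common reference point is imposed, Theorem 5 supports the $n^{-1/4}$ bandwidth that [3] recommends near kinks, because no bias correction can gain a power of $n$.

Our results concern rates. The constants have not been optimized and may be large, and we have not studied finite-sample performance. Releasing one distance is also not a formal privacy guarantee.

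## 9 Conclusion

With a common reference point, one known corner removes almost all the benefit of smoothness. With randomized reference points, one distance per unit attains the location-based rate on every boundary with mass on both sides. Open questions include efficient constants, data-driven bandwidths, and the exact whole-curve rate under blind allocation on fractal boundaries.

## Appendix: Proofs

### A.1 Two Known Inequalities

The multivariate Remez inequality [2] states the following. If $V\subset\mathbb R^2$ is a convex body, $E'\subseteq V$ has positive area, and $P$ is a polynomial of degree at most $m$, then $\sup_V|P|\le(8|V|/|E'|)^m\sup_{E'}|P|$.

Let $E\subseteq\mathbb D$ have area at least $c$. Take $V=[-1,1]^2$ and $E'=\{z\in E:P(z)^2\le2\|P\|_{L^2(E)}^2/|E|\}$, which has area at least $|E|/2$. Expanding $P$ in products of Chebyshev polynomials bounds the sum of its absolute coefficients by $C^m\sup_V|P|$. Hence, for $P=\sum_\nu P_\nu z^\nu$ and $m\ge1$,
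$$\sup_{\mathbb D}|P|\le\sum_\nu|P_\nu|\le C^m\|P\|_{L^2(E)}, \tag{2}$$
where $C$ depends only on $c$.

We also use [5, Lemma 8]. For independent random vectors $(\xi_{ij})_{j\le N}$, $i\le n$,
$$\mathbb E\max_j\Big|\sum_i(\xi_{ij}-\mathbb E\xi_{ij})\Big|\lesssim\Big(\log(2N)\max_j\sum_i\mathbb E\xi_{ij}^2\Big)^{1/2}+\log(2N)\Big(\mathbb E\max_{i,j}\xi_{ij}^2\Big)^{1/2}. \tag{3}$$

### A.2 Proof of Theorem 1

Let $A=(\mathcal A_t-x)/h$, let $H\subseteq A$ be a Borel set, and fix $z\in E$. Let $T$ be the time at which a Brownian motion $W$ started at $z$ first hits the boundary of $A$. Since $z\notin A$ and paths are continuous, $W(s)\in H$ implies $T\le s$. Also, $\mathbb P_z[T=s]=0$ for all but countably many $s$. For the remaining $s$, the strong Markov property gives
$$\int_Hg_s(|u-z|)\,du=\mathbb P_z[W(s)\in H,\ T<s]=\int_H\mathbb E_z\big[\mathbb 1(T<s)\,g_{s-T}(|u-W(T)|)\big]\,du .$$
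Multiply by $\rho(z,s)e^{|z|^2/(2s)}$ and integrate over $E\times[1,2]$. Because $g_s(|u-z|)e^{|z|^2/(2s)}=g_s(|u|)e^{z^\top u/s}$, the left side becomes $\int_H\mathcal W\rho(u)\,du$. Because $Z_i$ has density $1/\pi$, the right side becomes $\int_H\mathbb E[\Psi_i[\rho]\mid X_i=x+hu]\,du$. As $H$ is arbitrary, the identity follows.

Next, $|\Psi_i[\rho]|\le\pi e^{1/2}\|\rho\|_\infty\,\bar g(|X_i-b_i|/h)$, where $\bar g=\int_0^2g_s\,ds$. The $L^k(\mathbb R^2)$ norm of $g_s(|\cdot|)$ is proportional to $s^{-1+1/k}$, which is integrable on $(0,2)$. So $\bar g(|\cdot|)\in L^k(\mathbb R^2)$ by Minkowski's inequality. The moment bound follows because $b_i$ is independent of $X_i$ and $f\le L$. ∎

### A.3 Proof of Theorem 2

**Lemma 1** (Moment Matching). *Suppose $|\partial_u^\nu F(0,s)|\le M2^{|\nu|}$ for all $\nu$ and all $s\in[1,2]$. Then, for $m\ge1$ and a constant $C$ depending only on $L$,*
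$$\|\Pi_mF\|_\infty\le MC^m,\qquad g_s(|u|)\,\big|\mathcal L\Pi_mF(u,s)-F(u,s)\big|\le M(C/\sqrt m)^me^{-|u|^2/8}.$$

*Proof.* Fix $s$ and let $P=\Pi_mF(\cdot,s)$. By (1) and (2),
$$\|P\|_{L^2(E)}^2=\sum_{|\nu|\le m}P_\nu\,s^{|\nu|}\,\partial_u^\nu F(0,s)\le M4^m\sum_\nu|P_\nu|\le MC^m\|P\|_{L^2(E)} .$$
A second use of (2) gives the first bound.

We have $\partial_u^\nu\mathcal L\Pi_mF(0,s)=\int_EP(z)(z/s)^\nu dz$. The derivatives of $\mathcal L\Pi_mF-F$ at zero therefore vanish up to order $m$, and those of order $k>m$ are bounded by $\pi MC^m+M2^k\le MC_1^k$. Thus
$$|\mathcal L\Pi_mF(u,s)-F(u,s)|\le M\sum_{k>m}\frac{(2C_1|u|)^k}{k!}.$$
Now use $g_s(|u|)\le e^{-|u|^2/4}$, $|u|^ke^{-|u|^2/8}\le(4k)^{k/2}$ and $k!\ge(k/e)^k$. They bound the quantity in the lemma by $Me^{-|u|^2/8}\sum_{k>m}(C_2/\sqrt k)^k$. The last sum is at most $(C_2/\sqrt m)^m\sum_{l\ge1}C_2^ll^{-l/2}\le(C/\sqrt m)^m$. ∎

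Part 1 of the theorem follows from the lemma with $F=u^\alpha$ and $M=p!$, after integrating over $s$.

For part 2, take $F=u^\beta\mathcal L\rho_{\alpha0}$. Every derivative of $\mathcal L\rho_{\alpha0}$ at zero is bounded by $\pi\|\rho_{\alpha0}\|_\infty$. Leibniz's rule then gives $|\partial_u^\nu F(0,s)|\le\pi|\nu|^p\|\rho_{\alpha0}\|_\infty\le M2^{|\nu|}$, where $M$ depends only on $(q,L,m_0)$. Since $m_1=o(\log(1/h))$, we have $C^{m_1}=h^{-o(1)}$. Since $m_1\log m_1/\log(1/h)\to\infty$, we have $(C/\sqrt{m_1})^{m_1}=o(h^q)$. ∎

### A.4 Proof of Theorem 3

Fix $t$ and $j$. Let $Q$ be the measure with density $f(x_j+hu)\mathbb 1(x_j+hu\in\mathcal A_t\cap\mathcal C_j)$. This density is at most $L$. The set $\mathcal C_j$ contains the open disc of radius $h/2$ around $x_j$, so $Q(\mathbb D)\ge1/(4L)$. These discs are disjoint for different $j$, so Assumption 2 also gives $N\lesssim h^{-2}$.

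*Step 1: the Gram matrix.* By Theorem 1, $\Gamma=\mathbb E\widehat\Gamma$ has entries $\int\mathcal W\rho_{\alpha\beta}\,dQ$. Let $\Gamma^0$ have entries $\int u^{\alpha+\beta}K\,dQ$. The density of $Q$ exceeds $1/(8\pi L)$ on a subset of $\mathbb D$ with area at least $1/(8L^2)$, and $K$ is bounded below on $\mathbb D$. By (2), the smallest eigenvalue of $\Gamma^0$ is at least some $c_0=c_0(q,L)>0$.

Theorem 2 gives
$$\|\Gamma-\Gamma^0\|\le C(C/\sqrt{m_0})^{m_0}+O(h^q).$$
Choose $m_0$ so that the first term is at most $c_0/4$. Then $\|\Gamma^{-1}\|\le2/c_0$ for small $h$.

The summands $\mathbb 1(J_i=j)\Psi_i[\rho_{\alpha\beta}]$ have second and fourth moments at most $\varpi h^{2-o(1)}$. Hence $\mathbb E\|\widehat\Gamma-\Gamma\|^4\le h^{-o(1)}n_h^{-2}$. By Markov's inequality and a union bound, $\|\widehat\Gamma^{-1}\|\le4/c_0$ for all $t$ and $j$, outside an event of probability at most $Nh^{-o(1)}n_h^{-2}\lesssim1/n_h$. The loss never exceeds $6L$, so this event contributes $O(1/n_h)$ to the risk.

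*Step 2: the estimating equation.* Let $\vartheta_\beta=h^{|\beta|}\partial^\beta\mu_t(x_j)/\beta!$, and define
$$\xi_{ij}=\mathbb 1(J_i=j)\Big(\Psi_i[\rho_{\alpha0}]Y_i-\sum_\beta\Psi_i[\rho_{\alpha\beta}]\vartheta_\beta\Big)_{|\alpha|\le p},\qquad\bar\xi_j=\frac1{n_h}\sum_i\xi_{ij}.$$
Then $\widehat\vartheta-\vartheta=\widehat\Gamma^{-1}\bar\xi_j$ whenever $\widehat\Gamma$ is invertible. The pair $(Z_i,W_i)$ is independent of $(Y_i,X_i,J_i)$. By Theorems 1 and 2, component $\alpha$ of $\mathbb E\bar\xi_j$ therefore equals
$$\int\mathcal W\rho_{\alpha0}(u)\Big(\mu_t(x_j+hu)-\sum_\beta\vartheta_\beta u^\beta\Big)dQ(u)+O(h^q)=O(h^q). \tag{4}$$
Here we used that the Taylor remainder is $O(h^q|u|^q)$ and that $|\mathcal W\rho_{\alpha0}(u)|\lesssim e^{-|u|^2/8}$.

For $\beta\ne0$ we have $|\vartheta_\beta|\,\|\rho_{\alpha\beta}\|_\infty\le h^{1-o(1)}\lesssim1$. Theorem 1 and Assumption 1 then give
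$$\mathbb E|\xi_{ij}|^k\lesssim\varpi h^2,\qquad k=2,3,4. \tag{5}$$

*Step 3: the maximum over the grid.* By (5), $\mathbb E\max_{i,j}|\xi_{ij}|^2\le(\sum_{i,j}\mathbb E|\xi_{ij}|^4)^{1/2}\lesssim(Nn_h)^{1/2}$. Applying (3) to each component gives
$$\mathbb E\max_j|\bar\xi_j-\mathbb E\bar\xi_j|\lesssim\sqrt{\frac{\log(2N)}{n_h}}\,\Big(1+\Big(\frac{N\log^2(2N)}{n_h}\Big)^{1/4}\Big)\lesssim\sqrt{\frac{\log(2N)}{n_h}} .$$
Every $x\in\mathcal S$ is within $h$ of its closest grid point, so $|\widehat\mu_t(x)-\mu_t(x)|\lesssim|\widehat\vartheta-\vartheta|+h^q$. Together with Step 1 and (4), this proves the bound.

In each of the three special cases, $n_h\gtrsim h^{-2q}\log(2N)$. Since $N\lesssim h^{-2}$, the side condition holds with $\kappa=q-1$, and the bound is $O(h^q)$. ∎

### A.5 Proof of Theorem 4

Here $N=\varpi=1$, and all bounds below are uniform. Write $\xi_{t,i}$, $\Gamma_t$, $Q_t$ and $\vartheta_t$ for the objects of Section A.4 on side $t$. Let $\lambda_t^\top=e_0^\top\Gamma_t^{-1}$ and $\zeta_i=\lambda_1^\top\xi_{1,i}-\lambda_0^\top\xi_{0,i}$. Section A.4 gives $\widehat\Gamma_t-\Gamma_t=o_{\mathbb P}(1)$ and $\widehat\vartheta_t-\vartheta_t=O_{\mathbb P}(n_h^{-1/2})$. The truncation is thus inactive with probability tending to one, and
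$$\widehat\tau(x)-\tau(x)=n_h^{-1}\sum_i\zeta_i+o_{\mathbb P}(n_h^{-1/2}).$$

To bound the variance from below, let $w=\sum_\alpha\lambda_{1,\alpha}\mathcal W\rho_{\alpha0}$. Then $\int w\,dQ_1=\lambda_1^\top\Gamma_1e_0=1$ and $|w(u)|\lesssim e^{-|u|^2/8}$. So the integral of $w$ over a disc of fixed radius is at least $1/2$, and the Cauchy–Schwarz inequality gives $\int w^2dQ_1\gtrsim1$. Conditioning on $(X_i,Z_i,W_i)$, and then using Jensen's inequality given $X_i$,
$$\mathbb V[\zeta_i]\ge L^{-1}\,\mathbb E\Big[\Big(\sum_\alpha\lambda_{1,\alpha}\Psi_i[\rho_{\alpha0}]\Big)^2\Big]\ge L^{-1}h^2\int w^2dQ_1\gtrsim h^2 .$$
By (4) and (5), $\mathbb E\zeta_i=O(h^{q+2})$ and $\mathbb E|\zeta_i|^k\lesssim h^2$ for $k=2,3,4$. The Berry–Esseen theorem and $nh^{2q+2}\to0$ now show that $\sum_i\zeta_i/(n\mathbb V[\zeta_i])^{1/2}$ is asymptotically standard normal.

For the variance estimator, Chebyshev's inequality gives $\sum_i\zeta_i^2/(n\mathbb V[\zeta_i])\to_{\mathbb P}1$. Also,
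$$n_h^{-1}\sum_i|\widehat\xi_{t,i}-\xi_{t,i}|^2\le|\widehat\vartheta_t-\vartheta_t|^2\ n_h^{-1}\sum_{i,\alpha,\beta}\Psi_i[\rho_{\alpha\beta}]^2=O_{\mathbb P}(h^{-o(1)}/n_h)=o_{\mathbb P}(1).$$
At most one of $\xi_{0,i}$ and $\xi_{1,i}$ is nonzero. Hence $n_h^2\widehat V/(n\mathbb V[\zeta_i])\to_{\mathbb P}1$, and the result follows. ∎

### A.6 Proof of Theorem 5

Fix a side $t$. For $x\in\mathcal B$, write $R_i=|X_i-x|$. Let $f_x(r)$ be the density of the measure $\mathbb P[R_i\in dr,\ X_i\in\mathcal A_t]$, and let $m_x(r)=\mathbb E[X_i-x\mid R_i=r,X_i\in\mathcal A_t]$. Given a corner and one of its two arcs, $x_\delta$ denotes the point of that arc at arc length $\delta$ from the corner.

**Lemma 2** (Expansion Near a Corner). *There are $r_0,\eta_0>0$ and $C^\infty$ functions $\Lambda>0$ and $M$ on $[-r_0,r_0]\times[-\eta_0,\eta_0]$ such that*
$$f_{x_\delta}(r)=r\Lambda(r,\delta/r),\qquad m_{x_\delta}(r)=rM(r,\delta/r)\qquad(0<r\le r_0,\ 0\le\delta\le\eta_0r).$$
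*Write $M(0,\eta)=a_0+a_1\eta+a_2\eta^2+O(\eta^3)$. There are orthonormal vectors $v,w$ with*
$$w^\top a_0>0,\qquad v^\top a_0=0,\qquad v^\top a_1\ne0,\qquad v^\top a_2\ne0 .$$

*Proof.* Let $e(\alpha)=(\cos\alpha,\sin\alpha)$. Place the corner at the origin, and parametrize its arcs by unit-speed curves $\gamma_1,\gamma_2$, extended smoothly past zero, with $x_\delta=\gamma_1(\delta)$. After a rotation and possibly a reflection, $\gamma_1'(0)=e(0)$, $\gamma_2'(0)=e(\varphi)$, and $\mathcal A_t$ lies counterclockwise between the arcs. Here $\varphi\in(0,2\pi)\setminus\{\pi\}$.

The function $\widetilde\gamma_k(r,\lambda)=\gamma_k(r\lambda)/r$ is smooth across $r=0$, where it equals $\lambda\gamma_k'(0)$. The circle of radius $r$ around $x_{r\eta}$ meets arc $k$ at the solutions $\lambda\ge0$ of
$$|\widetilde\gamma_k(r,\lambda)-\widetilde\gamma_1(r,\eta)|=1 .$$
For small $(r,\eta)$, every solution is near $\lambda=1$, which is a simple root at $(0,0)$. By the implicit function theorem, the circle crosses each arc once, at angles $\alpha_1(r,\eta)$ and $\alpha_2(r,\eta)$ that are smooth near $(0,0)$. The first claim thus holds with
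$$\Lambda=\int_{\alpha_1}^{\alpha_2}f\big(\gamma_1(r\eta)+re(\alpha)\big)\,d\alpha,\qquad M=\Lambda^{-1}\int_{\alpha_1}^{\alpha_2}e(\alpha)\,f\big(\gamma_1(r\eta)+re(\alpha)\big)\,d\alpha .$$

At $r=0$ we have $\alpha_1=0$ and $\alpha_2=\varphi+\psi$, where $\psi=\arcsin(\eta\sin\varphi)$. Let $w=e(\varphi/2)$, $v=e(\varphi/2+\pi/2)$ and $S(y)=\sin(y)/y$. Direct integration gives $a_0=S(\varphi/2)\,w$ and
$$v^\top M(0,\eta)=\sin\Big(\frac\psi2\Big)\,S\Big(\frac{\varphi+\psi}2\Big)=\frac{\sin\varphi}2\,S\Big(\frac\varphi2\Big)\,\eta+\frac{\sin^2\varphi}4\,S'\Big(\frac\varphi2\Big)\,\eta^2+O(\eta^3).$$
The second claim follows because $\sin\varphi\neq0$, and $S>0$ and $S'<0$ on $(0,\pi)$. ∎

**Lower bounds.** Choose the corner and the arc so that $x_\delta\in\mathcal S$ for small $\delta$. We construct a smooth perturbation that has size $\delta$ at $x_\delta$ and almost vanishes after conditioning on distance.

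Let $H(r)=rM(r,0)+\delta\,\partial_\eta M(r,0)$ for $|r|\le r_0$. By Taylor's theorem,
$$m_{x_\delta}(r)=H(r)+O(\delta^2/r),\qquad\delta/\eta_0\le r\le r_0 .$$
Let $H_{\rm o}$ and $H_{\rm e}$ be the odd and even parts of $H$. The function $H_{\rm o}(r)/r$ is smooth and even, and it equals $a_0+O(\delta+r^2)$. For small $\delta$, after reducing $r_0$, we may therefore define
$$F_1=-\frac{v^\top H_{\rm o}}{w^\top H_{\rm o}},\qquad F_0=-(v+F_1w)^\top H_{\rm e}.$$
These functions are smooth and even, and each of their derivatives is bounded uniformly in $\delta$. They satisfy
$$(v+F_1w)^\top H+F_0\equiv0,\qquad F_1(0)=O(\delta),\qquad F_0(0)=-\delta\,v^\top a_1+O(\delta^2).$$

Let $\chi$ be a smooth even function, supported in $(-r_0,r_0)$, with $\chi(0)=1$. With $r=|y-x_\delta|$, put
$$\Delta(y)=\chi(r)\big[(v+F_1(r)w)^\top(y-x_\delta)+F_0(r)\big].$$
A smooth even function $F$ of $r$ is a smooth function of $r^2$ [18]. Its derivatives in $r^2$ are controlled by iterating $F'(r)/r=\int_0^1F''(\lambda r)\,d\lambda$. Hence each derivative of $\Delta$ is bounded uniformly in $\delta$, and $|\Delta(x_\delta)|\asymp\delta$.

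Let $\bar\Delta(r)=\mathbb E[\Delta(X_i)\mid R_i=r,X_i\in\mathcal A_t]$. For $r\le\delta/\eta_0$ we have $\bar\Delta(r)=O(\delta)$. For $\delta/\eta_0\le r\le r_0$,
$$\bar\Delta(r)=\chi(r)\,(v+F_1(r)w)^\top\big(m_{x_\delta}(r)-H(r)\big)=O(\delta^2/r),$$
and $\bar\Delta$ vanishes beyond $r_0$. Since $f_{x_\delta}(r)\le2\pi Lr$,
$$I_\delta:=\int\bar\Delta(r)^2f_{x_\delta}(r)\,dr\lesssim\delta^4\log(1/\delta).$$

For $a\in[0,1]$, let $\mathbb P_a$ have Bernoulli outcomes with $\mu_t=\frac12+ca\Delta$ and $\mu_{1-t}=\frac12$. For a small fixed $c$, the means lie in $[\frac14,\frac34]$ and $\mathbb P_a\in\mathcal P_f$. The law of $D_i(x_\delta)$ does not depend on $a$, and $Y_i$ is Bernoulli given $D_i(x_\delta)$. The $\chi^2$ divergence between the laws of $(Y_i,D_i(x_\delta))$ under $\mathbb P_a$ and $\mathbb P_{a'}$ is therefore at most $C(a-a')^2I_\delta$. The values of $\tau(x_\delta)$ under $\mathbb P_0$ and $\mathbb P_1$ differ by at least $c'\delta$.

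Take $\delta=(n\log n)^{-1/4}$. The Kullback–Leibler divergence between the two samples is $O(nI_\delta)=O(1)$. The two-point bound [17, Theorem 2.2] gives the lower bound in part 1.

For part 2, take $\delta=3\mathfrak b/c'$. The mean of $\widetilde\tau(x_\delta)$ then changes by at least $\mathfrak b$ between $\mathbb P_0$ and $\mathbb P_1$. Let $V$ be the worst-case variance. As in [7], we use the Cauchy–Schwarz bound $|\mathbb E_QU-\mathbb E_PU|^2\le\mathbb V_P[U]\,\chi^2(Q,P)$. Applying it to $k$ equal steps in $a$, and letting $k\to\infty$, gives
$$\mathfrak b\le k\,V^{1/2}\big((1+CI_\delta/k^2)^n-1\big)^{1/2}\longrightarrow(CVnI_\delta)^{1/2}.$$
Since $I_\delta\lesssim\mathfrak b^4\log(1/\mathfrak b)$, part 2 follows.

**Upper bound.** It suffices to estimate $\mu_t$. Let $\varsigma=\min\{q-1,1\}$, $\varepsilon=\varsigma/100$ and $\delta_*=n^{-1/4+\varepsilon}$. The regression on distance satisfies
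$$\theta_x(r):=\mathbb E[Y_i\mid R_i=r,X_i\in\mathcal A_t]=\mu_t(x)+\nabla\mu_t(x)^\top m_x(r)+O(r^{1+\varsigma}).$$
For $k\in\{-1,0,1\}$, choose smooth functions $\omega_k$ supported in $(1,2)$ with $\int\omega_k(r)r^l\,dr=\mathbb 1(k=l)$ for $l\in\{-1,0,1\}$. Define
$$U_k(x,h)=\frac1n\sum_i\mathbb 1(X_i\in\mathcal A_t)\,Y_i\,\frac{\omega_k(R_i/h)}{f_x(R_i)},\qquad\text{so that}\qquad\mathbb EU_k(x,h)=\int\omega_k(r/h)\,\theta_x(r)\,dr .$$
These statistics depend on the data only through $(Y_i,D_i(x))$.

*Points at arc length more than $\delta_*$ from every corner.* Let $h=c\delta_*$ with $c$ small. The disc of radius $2h$ around $x$ then meets only one smooth arc. The argument for the first claim of Lemma 2, with $\varphi=\pi$ and $\eta=0$, applies for $r\le2h$. It shows that $f_x(r)/r$ is bounded below and has bounded derivatives in $(x,r)$, and that $m_x(r)=ra_0(x)+O(r^2)$.

We use the estimator $U_0(x,h)/h$. Its bias is $O(h^{1+\varsigma})=O(n^{-1/4-\varepsilon})$. The summands of $U_0$ have second moment $O(1)$, are bounded by $C|Y_i|/h$, and are Lipschitz along each arc with constant $C|Y_i|/h^2$. Apply (3) on a grid of mesh $1/n$, using $\mathbb E\max_iY_i^2\lesssim n^{1/2}$. This gives
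$$\mathbb E\sup_x|U_0-\mathbb EU_0|\lesssim\sqrt{\frac{\log n}n}+\frac{n^{1/4}\log n}{nh}+\frac1{nh^2}\lesssim\sqrt{\frac{\log n}n} .$$
The uniform risk over these points is thus $O(n^{-1/4-\varepsilon}\sqrt{\log n})$.

*Points $x_\delta$ with $\delta\le\delta_*$.* For $\delta/\eta_0\le r\le r_0$, Lemma 2 gives
$$\theta_{x_\delta}(r)=c_0+c_1r+c_{-1}/r+O(r^{1+\varsigma}+\delta^3/r^2).$$
With $\nabla=\nabla\mu_t(x_\delta)$, the coefficients are
$$c_0=\mu_t(x_\delta)+\delta\nabla^\top a_1,\qquad c_1=\nabla^\top a_0,\qquad c_{-1}=\delta^2\nabla^\top a_2 .$$
By Lemma 2, $a_0$ and $a_2$ are linearly independent, so $a_1=\lambda_0a_0+\lambda_2a_2$ for known $\lambda_0,\lambda_2$. Hence
$$\mu_t(x_\delta)=c_0-\lambda_0\delta c_1-\lambda_2c_{-1}/\delta, \tag{6}$$
where the last term is omitted at $\delta=0$.

Let $h_l=2^ln^{-1/4+4\varepsilon}$ for $0\le l<J=\lfloor\varepsilon\log_2n\rfloor$. At these bandwidths,
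$$\mathbb EU_k(x_\delta,h_l)-c_kh_l^{k+1}=O(h_l^{2+\varsigma}+\delta_*^3/h_l)=O(n^{-1/2-\varepsilon}).$$
Estimate the three coefficients by
$$\widehat c_0=\frac{U_0(x_\delta,h_0)}{h_0},\qquad\widehat c_1=\frac{U_1(x_\delta,h_0)}{h_0^2},\qquad\widehat c_{-1}=\frac1J\sum_{l<J}U_{-1}(x_\delta,h_l).$$

By Lemma 2, a summand of $U_k(x_\delta,h_l)$ has second moment $O(1)$, and its derivative in $\delta$ has second moment $O(h_0^{-2})$. For fixed $\delta$, summands with different $l$ have disjoint supports. Averaging over $l$ therefore divides both bounds by $J$. For a continuously differentiable process $Z$,
$$\mathbb E\sup_{\delta\le\delta_*}|Z(\delta)|\le\mathbb E|Z(0)|+\int_0^{\delta_*}\mathbb E|Z'(\delta)|\,d\delta .$$
Applying this to the centered statistics, and using $\delta_*\le h_0$, we obtain
$$\mathbb E\sup_{\delta\le\delta_*}\big(|\widehat c_0-c_0|+\delta|\widehat c_1-c_1|\big)\lesssim n^{-1/4-4\varepsilon},\qquad\mathbb E\sup_{\delta\le\delta_*}|\widehat c_{-1}-c_{-1}|\lesssim(n\log n)^{-1/2}.$$

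We know that $|c_{-1}|\le C\delta^2$ with $C=2L|a_2|$. Truncate $\widehat c_{-1}$ to this range and substitute the three estimates into (6). The error in $c_{-1}/\delta$ is at most
$$\min\big\{2C\delta,\ |\widehat c_{-1}-c_{-1}|/\delta\big\}\le\big(2C\,|\widehat c_{-1}-c_{-1}|\big)^{1/2}.$$
By Jensen's inequality, its expected supremum is $O((n\log n)^{-1/4})$. There are finitely many corners, so the upper bound follows. ∎

### A.7 Proof of Theorem 6

Let $h=(\log n/n)^{1/(2q+3)}$. Take $N\asymp1/h$ points $x_j$ on $[\frac14,\frac12]\times\{0\}$ with spacing $2h$. Let $\psi(u)=\psi_1(u_1)\psi_2(u_2)$ be smooth and supported in $(-1,1)^2$, with $\psi(0)=1$ and $\int_0^1\psi_2=0$.

All outcomes are Bernoulli with $\mu_0=\frac12$. Under $\mathbb P_0$ let $\mu_1=\frac12$, and under $\mathbb P_j$ let $\mu_1(y)=\frac12+ch^q\psi((y-x_j)/h)$. For small $c$ these laws belong to $\mathcal P_f$, and their effect curves are $ch^q$-separated in the uniform norm on $\mathcal S$.

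Fix $b\in\mathcal B$. Let $\ell(r)$ be the length of $\{y\in[0,1]^2:|y-b|=r\}$, and let $G_j(r)$ be the integral of $\psi((y-x_j)/h)$ over this set. The $\chi^2$ divergence between the laws of $(Y_i,D_i(b))$ under $\mathbb P_j$ and $\mathbb P_0$ equals
$$c^2h^{2q}I_j,\qquad I_j=\int\frac{G_j(r)^2}{\ell(r)}\,dr .$$
We claim that $\sum_jI_j\lesssim h^2$, uniformly in $b$. Write $d_j=|b-x_j|$.

The Cauchy–Schwarz inequality gives $I_j\lesssim h^2$. This handles the $O(1)$ indices with $d_j\le10h$.

Suppose $d_j>10h$ and $G_j(r)\ne0$. Then $|r-d_j|\le2h$ and $|G_j(r)|\lesssim h$. Start at a point where the circle meets the bump in $\mathcal A_1$, and follow the circle upward. It covers length at least $r-h$ before reaching its top, and length at least $1/5$ before it can leave the unit square. Hence $\ell(r)\gtrsim\min\{d_j,1\}$. There are two cases.

- If $b$ lies on the vertical axis, then $d_j\ge1/4$. So $I_j\lesssim h^3$, and the sum over $j$ is $O(h^2)$.
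- If $b$ lies on the horizontal axis, the circle crosses the bump along a graph $y_1=b^{(1)}\pm(r^2-y_2^2)^{1/2}$, $0\le y_2\le h$, where $b^{(1)}$ is the first coordinate of $b$. Along this graph, $y_1$ varies by $O(h^2/d_j)$ and the length element is $(1+O(h^2/d_j^2))\,dy_2$. Since $\int_0^1\psi_2=0$, we get $|G_j(r)|\lesssim h^2/d_j$. So $I_j\lesssim h^5/\min\{d_j,1\}^3$, and the sum over $j$ is at most $C(h^2\sum_{k\ge1}k^{-3}+Nh^5)=O(h^2)$.

This proves the claim. Conditioning on the reference points and the auxiliary randomization, the Kullback–Leibler divergences of the observed data satisfy
$$\frac1N\sum_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\lesssim c^2nh^{2q+3}=c^2\log n .$$
For small $c$, this is at most $\frac1{10}\log N$. Fano's inequality [17, Theorem 2.5] completes the proof. ∎

### A.8 Proof of Theorem 7

Local averages with bandwidth $n^{-1/(d+2)}$ give the upper bound.

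For the lower bound, let $k=(0,1,\dots,d-1)$. The Vandermonde matrix is invertible, so there is $v\in\mathbb R^d$ with $\sum_jv_jk_j^l=\mathbb 1(l=1)$ for $0\le l\le d-1$. Define
$$F(\eta)=\int_{\mathbb S^{d-1}}\big(v^\top\omega+2\eta/\pi\big)\,\mathbb 1(\omega+\eta k\in\mathcal A_1)\,d\omega .$$
At each point of the sphere, the coordinates that vanish form part of a local chart. A partition of unity therefore shows that $F$ is smooth near zero.

Let $M=\Phi'/\Phi$, so that $M'(0)=-2/\pi$. Integrate $\big(v^\top(y-k)+2/\pi\big)e^{-\lambda^2|y-k|^2/2}$ over $\mathcal A_1$, first in polar and then in Cartesian coordinates:
$$\int_0^\infty r^dF(1/r)\,e^{-\lambda^2r^2/2}\,dr=\frac{(2\pi)^{d/2}}{\lambda^d}\,\Big[\frac2\pi+\frac1\lambda\sum_jv_jM(\lambda k_j)\Big]\prod_j\Phi(\lambda k_j).$$
By the choice of $v$, the bracket is $O(\lambda^{d-1})$ as $\lambda\downarrow0$. So the right side is $O(1/\lambda)$. If the first nonzero Taylor coefficient of $F$ had order $l\le d-1$, the left side would have exact order $\lambda^{-(d+1-l)}$, which is a contradiction. Hence $F(\eta)=O(\eta^d)$.

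Take $x=\delta k\in\mathcal S$ and
$$\Delta(y)=\chi(|y-x|)\big(v^\top(y-x)+2\delta/\pi\big),$$
where $\chi$ is smooth, equals one near zero, and vanishes beyond $1/2$. Then $\Delta(x)=2\delta/\pi$. The mean of $\Delta$ over treated units at distance $r$ from $x$ is $O(r|F(\delta/r)|)=O(\delta\min\{1,(\delta/r)^{d-1}\})$. Because $d\ge3$, the integral of its square against $r^{d-1}dr$ is $O(\delta^{d+2})$. The Bernoulli two-point argument of Section A.6, with $\delta=n^{-1/(d+2)}$, gives the lower bound. ∎
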